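\documentclass[aps,reprint,twocolumn,pre]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\rmc}{\mathrm{c}}

\begin{document}

\title{Elementary proof of phase transition and critical slowing down in mean-field Ising game}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give an elementary proof of the results of Hiura, Koike, and Kanazawa on the infinite-population Ising game with discounting and entropic control cost. Eliminating the magnetization leaves one Newton equation with constant friction and a factorized force. The factorization gives the second-order phase transition and the linear stability of the stationary Nash equilibria at all temperatures. Above, at, and slightly below the critical temperature, the mean value theorem converts the Newton equation into an exact first-order relation. This relation yields the cubic normal form, the divergence of the relaxation time, and the critical $t^{-1/2}$ decay without a center manifold. In the same temperature range, every initial magnetization determines exactly one equilibrium.
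\end{abstract}

\maketitle

\section{Introduction}

A mean-field game (MFG) describes a large population of players, each of whom optimizes against the distribution of the others \cite{LL,HMC}. Its Nash equilibria solve a forward equation for this distribution coupled to a backward equation for a value function. If the players gain by imitating each other, ordered equilibria can branch off from a disordered one, as they do in games of coupled oscillators \cite{YMMS,CCS}.

Two-state games are the smallest models of this phenomenon. For a quadratic control cost with discounting, H\"ofer and Soner \cite{HS} classified the equilibria by a phase-plane analysis, which includes uniqueness and convergence at subcritical and weakly supercritical coupling. Feldman, Kim, and Palmer \cite{FKP} introduced an undiscounted, spatially extended Ising game with an entropic cost and found its phase transition. Hiura, Koike, and Kanazawa \cite{HKK} studied the entropic cost with discounting. They showed that stationary equilibria are Gibbsian, located the transition of the mean-field Ising game, and obtained its static and dynamic critical exponents.

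The derivation in Ref.~\cite{HKK}, which is the only one we know for this model, has three stages. A self-consistency equation gives the stationary states. A Jacobian computation and the Hermite--Hadamard inequality give their stability. The critical dynamics is then computed by postulating an invariant curve, projecting on left and right eigenvectors, and solving the invariance equation perturbatively. The justification of this last stage rests on the center manifold theorem with parameters.

In this paper, we obtain all three stages from one scalar equation, $\ddot x-r\dot x=g(x)$, where $x$ is the rescaled difference of the two values and $r$ is the discount rate. The zeros of $g$ and the signs of $g'$ at these zeros are visible from a factorization. Above, at, and slightly below the critical temperature, the mean value theorem shows that along an equilibrium the term $\ddot x$ only shifts the coefficient of $\dot x$. We use nothing beyond one-variable calculus and the basic existence, uniqueness, and continuity theorems for differential equations. The conclusion is also stronger, since the relaxation laws hold for every non-stationary equilibrium in this temperature range, however far from the stationary state it starts.

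The individual tools are known. Bayraktar and Zhang \cite[Sec.~3]{BZ} eliminated the population variable to obtain a second-order equation in an undiscounted two-state game with quadratic cost. Our Lemma is a mean-value form of the classical comparison estimates for decaying solutions of linear second-order equations \cite[Chap.~XI]{Hartman}, and our existence proof is the usual shooting argument, the simplest case of Wa\.zewski's principle \cite{Wazewski}. Our contribution is to use them in place of the center-manifold reduction, and we prove each of them in the form needed.

Section~\ref{sec:general} recalls the MFG system and its Gibbsian structure. Section~\ref{sec:ising} states and proves the theorem on the Ising game, and Sec.~\ref{sec:conclusion} discusses the reach of the method. Two short auxiliary arguments are given in the Appendices.

\section{General structure}
\label{sec:general}

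\subsection{Mean-field game}

Fix a finite set $E$, a discount rate $r>0$, an inverse temperature $\beta>0$, and an energetic cost $\bar c(s,\rho)$. With the entropic control cost, the value function $v(t,s)$ and the distribution $\rho(t,s)$ obey \cite{HKK}
\begin{align}
0&=\partial_t v-rv+\bar c(s,\rho)+\frac{2}{\beta}\sum_{s'\ne s}[1-\lambda(s,s')],
\label{eq:HJB}\\
\partial_t\rho&=\sum_{s'\ne s}[\rho(s')\lambda(s',s)-\rho(s)\lambda(s,s')],
\label{eq:master}
\end{align}
where $\lambda(s,s')\coloneqq e^{-\frac{\beta}{2}[v(s')-v(s)]}$ is the optimal jump rate. An MFG Nash equilibrium, or equilibrium for short, is a solution on $t\ge0$ for which $v$ is bounded and each $\rho(t,\cdot)$ is a probability distribution. It is stationary if it is independent of $t$. This is the definition used in Ref.~\cite{HKK}. The passage from $N$ players to this system, which is heuristic there, is not among our claims.

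\subsection{Gibbsian structure and detailed balance}

Every stationary equilibrium has $\rho(s)\propto e^{-\beta v(s)}$ and satisfies detailed balance. This part of Ref.~\cite{HKK} is already short, and we include a proof for completeness. With $f\coloneqq\rho e^{\beta v}$, the summand in Eq.~\eqref{eq:master} is
\begin{align}
e^{-\frac{\beta}{2}[v(s)+v(s')]}\,[f(s')-f(s)].
\end{align}
At a maximizer $s$ of $f$, these terms are nonpositive and add up to zero. Hence $f$ is constant, which is the Gibbs form. All summands then vanish for every $s$, which is detailed balance.

\section{Model: mean-field Ising game}
\label{sec:ising}

\subsection{Definition and results}

The Ising game has $E=\{-1,+1\}$ and $\bar c(s,\rho)=-\frac{J}{2}ms$, where $J>0$ and $m\coloneqq\rho(+1)-\rho(-1)$ is the magnetization. We set
\begin{gather}
x\coloneqq\frac{\beta}{2}[v(-1)-v(+1)],\quad
\beta_\rmc\coloneqq\frac{2(r+2)}{J},\notag\\
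\epsilon\coloneqq(\beta-\beta_\rmc)J,\quad
b\coloneqq\frac{2(r+3)}{3}.
\end{gather}
The variable $\Delta$ of Ref.~\cite{HKK} is $-x$. As in that paper, a stationary equilibrium is linearly stable if every initial perturbation of $m$ extends to a solution of the linearized equations for $(m,x)$ that tends to zero. The symbol $\simeq$ means that the ratio of the two sides tends to one.

\begin{theorem}
Let $r,J,\beta>0$.

(i) For $\beta\le\beta_\rmc$, the only stationary equilibrium is $m=0$. For $\beta>\beta_\rmc$, there are exactly three, $m=0$ and $m=\pm m_*(\beta)$, and
\begin{align}\label{eq:mstar}
m_*\simeq\sqrt{\epsilon/b}\qquad(\epsilon\downarrow0).
\end{align}

(ii) The equilibrium $m=0$ is linearly stable if and only if $\beta<\beta_\rmc$. The equilibria $\pm m_*$ are linearly stable for all $\beta>\beta_\rmc$.

(iii) Suppose that $\epsilon<\epsilon_0\coloneqq\min\{1,r^2/4\}$. For each $m_0\in[-1,1]$, exactly one equilibrium has $m(0)=m_0$. If it is non-stationary, then $m(t)$ tends to $m_\infty=0$ for $\epsilon\le0$ and to $m_\infty=\operatorname{sgn}(m_0)\,m_*$ for $\epsilon>0$, and as $t\to\infty$,
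\begin{align}\label{eq:relax}
|m(t)-m_\infty|\simeq
\begin{cases}
Ce^{-t/\tau}&(\epsilon\ne0),\\[1mm]
\sqrt{\dfrac{3r}{4(r+3)t}}&(\epsilon=0),
\end{cases}
\end{align}
with $C>0$. The time $\tau>0$ is independent of $m_0$, and
\begin{align}\label{eq:tau}
\tau\simeq\frac{r}{|\epsilon|}\quad(\epsilon\uparrow0),\qquad
\tau\simeq\frac{r}{2\epsilon}\quad(\epsilon\downarrow0).
\end{align}

(iv) Whenever $\eta\coloneqq m(t)^2+|\epsilon|$ is sufficiently small, every non-stationary equilibrium satisfies
\begin{align}
\dot m&=\frac{\epsilon m-bm^3}{r}+O(m\eta^2),\label{eq:normal}\\
x&=m+\frac{\epsilon m}{2r}-\frac{m^3}{r}+O(m\eta^2).\label{eq:slave}
\end{align}
The smallness threshold and the implied constants depend only on $r$.
\end{theorem}

\subsection{MFG Nash equilibria}

Write $v(t,s)=\bar v(t)-sx(t)/\beta$, so that $\lambda(s,-s)=e^{-sx}$. Equation~\eqref{eq:master} and the part of Eq.~\eqref{eq:HJB} that is odd in $s$ read
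\begin{align}
\dot m&=2\sinh x-2m\cosh x,\label{eq:mdot}\\
\dot x+Km&=rx+2\sinh x,\label{eq:xdot}
\end{align}
where $K\coloneqq\beta J/2=r+2+\epsilon/2$. For bounded $x$, the even part has the unique bounded solution $\bar v(t)=\frac{2}{\beta}\int_0^\infty e^{-ru}[1-\cosh x(t+u)]\,du$. Equilibria are therefore the solutions of Eqs.~\eqref{eq:mdot} and \eqref{eq:xdot} with $|m|\le1$ and $x$ bounded.

Differentiating Eq.~\eqref{eq:xdot} and inserting Eq.~\eqref{eq:mdot} gives
\begin{align}
\ddot x-r\dot x=2(\dot x+Km)\cosh x-2K\sinh x.
\end{align}
By Eq.~\eqref{eq:xdot}, the right-hand side depends on $x$ alone. We arrive at the Newton equation
\begin{align}\label{eq:newton}
\ddot x-r\dot x=g(x)\coloneqq[h(x)-\epsilon]\sinh x,
\end{align}
where
\begin{align}
h(x)&\coloneqq2r(x\coth x-1)+4(\cosh x-1)\notag\\
&=bx^2+O(x^4).\label{eq:h}
\end{align}
Conversely, if $x$ solves Eq.~\eqref{eq:newton} and $m$ is defined by Eq.~\eqref{eq:xdot}, the same computation returns Eq.~\eqref{eq:mdot}.

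The function $h$ is smooth, even, and unbounded. It has $h'>0$ on $x>0$, because $(x\coth x)'=(\sinh x\cosh x-x)/\sinh^2x$ is positive there.

\subsection{Second-order phase transition}

Stationary equilibria correspond to the zeros of $g$, with $m=\tanh x$. The factor $\sinh x$ gives $x=0$. The factor $h(x)-\epsilon$ gives no further zero for $\epsilon\le0$ and exactly one pair $\pm x_*$, with $x_*>0$, for $\epsilon>0$. As $\epsilon\downarrow0$, we have $x_*\to0$ and $\epsilon=h(x_*)\simeq bx_*^2\simeq bm_*^2$. This proves (i). It is the monotonicity argument of Ref.~\cite{HKK}, which becomes immediate in the variable $x$.

\subsection{Linear stability}

At a zero $x$ of $g$, the linearized equations are
\begin{gather}
\delta\ddot x-r\,\delta\dot x=g'(x)\,\delta x,\notag\\
K\delta m=(r+2\cosh x)\,\delta x-\delta\dot x.
\end{gather}
The two characteristic exponents have sum $r>0$ and product $-g'(x)$. A nonzero decaying solution thus exists if and only if $g'(x)>0$. It is $\delta x\propto e^{-\kappa(x)t}$, where
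\begin{align}\label{eq:kappa}
\kappa(x)\coloneqq\sqrt{\frac{r^2}{4}+g'(x)}-\frac r2,
\end{align}
and it has $K\delta m=(r+2\cosh x+\kappa)\,\delta x\ne0$. Linear stability is therefore equivalent to $g'(x)>0$. The factorization in Eq.~\eqref{eq:newton} gives
\begin{align}\label{eq:slopes}
g'(0)=-\epsilon,\qquad g'(\pm x_*)=h'(x_*)\sinh x_*>0,
\end{align}
which proves (ii).

\subsection{Non-stationary Nash equilibria}

From now on $\epsilon<\epsilon_0$. Since $h\ge4(\cosh x-1)$ and $h'\sinh x\ge0$,
\begin{align}
g'(x)+\epsilon=h\cosh x+h'\sinh x-\epsilon(\cosh x-1)\ge0.
\end{align}
Hence $g'>-r^2/4$ on the whole real line, where $\kappa$ is consequently smooth and larger than $-r/2$. The following fact, proved in Appendix~\ref{app:lemma}, takes the place of the center manifold.

\begin{lemma}
Let $q(t)>-r^2/4$ be continuous on $t\ge0$. Let $u\not\equiv0$ solve $\ddot u-r\dot u=qu$, with $u$ and $\dot u$ bounded. Then $u$ never vanishes, and for each $t\ge0$ there is $t'>t$ such that
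\begin{align}\label{eq:lemma}
\frac{\dot u(t)}{u(t)}=\frac r2-\sqrt{\frac{r^2}{4}+q(t')}.
\end{align}
\end{lemma}

Appendix~\ref{app:exist} shows that each $m_0$ determines exactly one equilibrium. Suppose that it is non-stationary. Then $u=\dot x$ is not identically zero, and $u$ and $\dot u$ are bounded by Eqs.~\eqref{eq:xdot} and \eqref{eq:newton}. Differentiating Eq.~\eqref{eq:newton}, we see that the Lemma applies with $q=g'(x(t))$. Thus $\dot x$ never vanishes, and
\begin{align}\label{eq:k}
\ddot x=-k\dot x,\qquad k(t)=\kappa(x(t'))\ \text{ for some }t'>t.
\end{align}
Equation~\eqref{eq:newton} and the derivative of Eq.~\eqref{eq:xdot} become the exact relations
\begin{align}\label{eq:first}
\dot x=-\frac{g(x)}{r+k},\qquad
\dot m=\frac{r+2\cosh x+k}{K}\,\dot x.
\end{align}
In particular, $g(x)$ never vanishes, and neither does $x$. Since $r+k>r/2\ge\epsilon_0>\epsilon$, Eq.~\eqref{eq:xdot} also gives
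\begin{align}\label{eq:sign}
\frac{Km}{x}=r+\left(2+\frac{h(x)-\epsilon}{r+k}\right)\frac{\sinh x}{x}>r+1.
\end{align}
So $m$ and $x$ keep one common sign.

Being bounded and monotone, $x$ has a limit $x_\infty$, and $k$ tends to $\kappa_\infty\coloneqq\kappa(x_\infty)$. By Eq.~\eqref{eq:first}, $\dot x$ has a limit too, which must be zero. Hence $g(x_\infty)=0$, and by Eq.~\eqref{eq:xdot} $m$ tends to the corresponding stationary value. L'H\^opital's rule and Eq.~\eqref{eq:k} give
\begin{align}\label{eq:lhopital}
\lim_{t\to\infty}\frac{\dot x}{x-x_\infty}=-\kappa_\infty.
\end{align}
Because $|x-x_\infty|$ decreases, $\kappa_\infty\ge0$. For $\epsilon>0$ this excludes $x_\infty=0$, and so $m_\infty$ is as stated in (iii).

If $\epsilon\ne0$, then $\kappa_\infty>0$ by Eq.~\eqref{eq:slopes}. By Eq.~\eqref{eq:lhopital}, $x-x_\infty$ decays exponentially, and therefore so does $k-\kappa_\infty$. It follows that $\dot x(t)=\dot x(0)\exp(-\int_0^tk)$, and with it $\dot m$, is asymptotic to a nonzero multiple of $e^{-\kappa_\infty t}$. Integration from $t$ to $\infty$ gives the first line of Eq.~\eqref{eq:relax}, with
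\begin{align}
\frac1\tau=\sqrt{\frac{r^2}{4}+g'(x_\infty)}-\frac r2.
\end{align}
Here $g'(x_\infty)=|\epsilon|$ for $\epsilon<0$, and $g'(x_\infty)\simeq2bx_*^2\simeq2\epsilon$ as $\epsilon\downarrow0$. Expanding the square root gives Eq.~\eqref{eq:tau}.

If $\epsilon=0$, then $x\to0$, $k\to0$, and
\begin{align}
\frac{d}{dt}\frac1{x^2}=\frac{2g(x)}{(r+k)x^3}\longrightarrow\frac{2b}{r}.
\end{align}
Thus $x^2\simeq r/(2bt)$. Since $\dot x=O(x^3)$ and $K=r+2$, Eq.~\eqref{eq:xdot} gives $m\simeq x$. This completes the proof of (iii).

\subsection{Normal form near critical point}

It remains to expand Eq.~\eqref{eq:first} for small $\eta$. By Eq.~\eqref{eq:sign}, $x=O(m)$. The point $x(t')$ lies between $x(t)$ and $x_\infty=O(|\epsilon|^{1/2})$, so $g'(x(t'))$ and $k$ are $O(\eta)$. Equations~\eqref{eq:first} and \eqref{eq:xdot} then give $\dot m=[1+O(\eta)]\dot x$ and
\begin{align}
\dot x&=\frac{\epsilon x-bx^3}{r}+O(m\eta^2),\label{eq:xnormal}\\
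(r+2)(x-m)&=\dot x+\frac{\epsilon m}{2}-\frac{x^3}{3}+O(m\eta^2).\label{eq:xm}
\end{align}
Hence $x-m=O(m\eta)$, and $x$ may be replaced by $m$ in the polynomial terms on the right. The first line yields Eq.~\eqref{eq:normal}. The second yields Eq.~\eqref{eq:slave}, because $\frac1r+\frac12=\frac{r+2}{2r}$ and $\frac br+\frac13=\frac{r+2}{r}$. This proves (iv).

For comparison, Ref.~\cite{HKK} uses the transverse coordinate $R=(x-m)/r$, denoted there by $\rho$, and the amplitude $A=m-2R$. Equations~\eqref{eq:normal}, \eqref{eq:slave}, and \eqref{eq:xnormal} give
\begin{align}
\dot A=\frac{\epsilon}{r}A-\frac{2(r+3)}{3r}A^3,\qquad
R=\frac{\epsilon A}{2r^2}-\frac{A^3}{r^2},
\end{align}
up to errors $O(A\eta^2)$. These are the reduced equations of that paper, and the errors are $O(A^5)$ in its scaling regime, where $|\epsilon|$ is of order $A^2$.

\section{Conclusion}
\label{sec:conclusion}

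The phase transition, the linear stability, and the critical dynamics of the mean-field Ising game all follow from the Newton equation \eqref{eq:newton}. For $\epsilon<\epsilon_0$, boundedness of the value function reduces it to $(r+k)\dot x=-g(x)$, and $k$ is small near the critical point.

The range $\epsilon<\epsilon_0$ contains a full neighborhood of $\beta_\rmc$, and we have not tried to optimize it. Our method needs some such restriction, since $g'(0)>-r^2/4$ fails for $\epsilon\ge r^2/4$. Beyond the corresponding threshold, the quadratic-cost game has equilibria that spiral around the disordered state \cite{HS}. We leave the classification of non-stationary equilibria at these lower temperatures open for the entropic cost.

\appendix

\section{Proof of the Lemma}
\label{app:lemma}

The function $z\coloneqq e^{-rt/2}u$ satisfies $\ddot z=(r^2/4+q)z$, and both $z$ and $\dot z$ tend to zero. They never vanish together, because $z\not\equiv0$. Hence
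\begin{align}
\frac{d}{dt}(z\dot z)=\dot z^2+\left(\frac{r^2}{4}+q\right)z^2>0.
\end{align}
The product $z\dot z$ increases strictly to zero, so it is always negative. Cauchy's mean value theorem for $\dot z^2$ and $z^2$ on $[t,\infty]$ now gives $t'\in(t,\infty)$ with
\begin{align}
\frac{\dot z(t)^2}{z(t)^2}
=\frac{2\dot z(t')\ddot z(t')}{2z(t')\dot z(t')}
=\frac{r^2}{4}+q(t').
\end{align}
Since $\dot z/z=\dot u/u-r/2$ is negative, this is Eq.~\eqref{eq:lemma}.

\section{Existence and uniqueness}
\label{app:exist}

Fix $m_0\in[-1,1]$ and solve Eqs.~\eqref{eq:mdot} and \eqref{eq:xdot} from $(m_0,x_0)$. We have $|m|\le1$ as long as the solution exists, because $\dot m=\mp2e^{\mp x}$ at $m=\pm1$. By Eq.~\eqref{eq:xdot}, $\dot x$ therefore has the sign of $x$ whenever $|x|\ge K/r$. Let $U_\pm$ be the set of $x_0$ for which $\pm x(t)>K/r$ at some $t\ge0$. These sets are nonempty, disjoint by the preceding remark, and open by continuous dependence on $x_0$. They cannot cover the connected set $\mathbb R$. Any $x_0$ outside them gives a solution with $|x|\le K/r$, which exists for all $t\ge0$ and is an equilibrium.

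Now let $\epsilon<\epsilon_0$, and suppose that two different equilibria have the same $m_0$. Their difference $u=x_1-x_2$ satisfies the hypotheses of the Lemma with $q=\int_0^1g'(x_2+\theta u)\,d\theta$. Hence $u(0)\ne0$ and $\dot u(0)/u(0)<r/2$. At $t=0$, however, Eq.~\eqref{eq:xdot} gives
\begin{align}
\frac{\dot u}{u}=r+2\,\frac{\sinh x_1-\sinh x_2}{x_1-x_2}>r,
\end{align}
a contradiction.

\end{document}
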